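# Exact Conditions for *Wolbachia* Replacement by Held Feedback Releases in a Larva–Adult Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replacement of wild mosquitoes by *Wolbachia*-infected ones in a bistable larva–adult model where infected adults die at least as fast as wild ones. Bliman [1] gave sufficient conditions for feedback releases to succeed. We give a necessary and sufficient condition for *held* laws: each count of wild adults or larvae prescribes a minimal release rate, through a nondecreasing left-continuous function, and this rate is maintained for a long enough time. Such a law guarantees replacement exactly when no steady state containing wild insects is compatible with it. No observer is needed, and delays are arbitrary. Exact thresholds follow for the gain, the saturation level and the count at which releases may stop. We obtain sufficient conditions for impulsive releases of adults, and approximate replacement under small non-monotone perturbations. We also find the best constant in the adult law of [1], and show that its theorem on larvae needs an additional condition on the parameters.

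## I. Introduction

The bacterium *Wolbachia* lowers the ability of *Aedes* mosquitoes to transmit dengue, and it can be established in the field by releasing infected insects [3], [4]. The infection has a fitness cost, so it spreads only once it is frequent enough. A campaign must therefore cross a threshold, with limited rearing capacity and with measurements that are partial and late.

Open-loop releases are studied in [10]–[12], among many others. Feedback was introduced by Bliman, Aronna, Coelho and da Silva [2]. They proved global convergence when larvae are released in proportion to the current number of wild larvae, above a critical gain. For the same model, Bliman [1, Theorems 3 and 4] proposed two laws based on an interval observer. The first drives the ratio of infected to wild adults above $\mathcal R_U-1$, where $\mathcal R_U$ is the wild offspring number. The second compensates larval competition. Delays, the peak release rate, impulsive releases and non-monotone models were left open there. This work is developed in [5], whose full text we have not been able to consult. Related state feedbacks are given in [6] for a reduced model with insecticide resistance, and feedback laws for sterile males in [7]–[9].

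Our aim is to find exactly how much must be released. The main result, Theorem 1, concerns nondecreasing left-continuous laws whose prescriptions are held long enough, and says that steady states are the only obstruction to success. It covers releases of adults, larvae or both, with counts of either stage. Reading global behavior from equilibria is a familiar idea for monotone control systems [13], and comparison with a modified monotone system is used in [2]. Here the plant is bistable and the loop is a delayed negative feedback. We truncate the wild birth term at the largest recurring count, and show that equilibria of the truncated system produce true steady states (Lemma 2).

Section II presents the model and Section III the estimates. Theorem 1 is proved in Section IV, where the two theorems of [1] are also sharpened and, for larvae, corrected. Section V evaluates the thresholds, and Section VI states what remains open.

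**Notations.** We write $|s|_+=\max\{s,0\}$. Inequalities $\ge$ between vectors are componentwise. In $\mathbb R^4$, $x\succeq x'$ means $x_i\le x_i'$ for $i=1,2$ and $x_i\ge x_i'$ for $i=3,4$. Upper and lower limits are taken as $t\to+\infty$. Inequalities on inputs and derivatives hold almost everywhere.

## II. Modeling

### A. Model equations

The state $x=(L_U,A_U,L_W,A_W)\in\mathbb R_+^4$ counts uninfected ($U$) and infected ($W$) larvae and adults. It obeys

$$
\begin{aligned}
\dot L_U&=\gamma_UF(A_U,A_W)-m(L_U+L_W)L_U,\\
\dot A_U&=L_U-\gamma_UA_U,\\
\dot L_W&=\gamma_W\mathcal R_WA_W-m(L_U+L_W)L_W+u_L,\\
\dot A_W&=L_W-\gamma_WA_W+u_A,
\end{aligned}\tag{1}
$$

where

$$F(a,b)=a\,\mu(b/a),\qquad F(0,b)=0,\qquad \mu(z)=\mathcal R_U\frac{1+\varepsilon z}{1+z}.$$

The input $u=(u_L,u_A)$ is nonnegative and locally integrable. We abbreviate (1) as $\dot x=f(x)+Bu$. Solutions are nonnegative and exist for all $t\ge0$. The model of [1], [2] is the case $\varepsilon=0$, $m(L)=1+L$.

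### B. Hypotheses on the infection dynamics

Throughout, $m$ is locally Lipschitz, strictly increasing and unbounded on $\mathbb R_+$, with $m(0)=1$, and

$$0<\gamma_U\le\gamma_W,\qquad 0\le\varepsilon<1,\qquad \mathcal R_U>\mathcal R_W>\max\{1,\varepsilon\mathcal R_U\}.$$

To interpret $\varepsilon$, suppose that a fraction $\sigma$ of the incompatible eggs survives, and that infected mothers lay uninfected eggs at rate $\beta$. With $\varepsilon=\sigma+\beta(1-\sigma)/(\gamma_U\mathcal R_U)$, the uninfected births are

$$(\gamma_U\mathcal R_UA_U+\beta A_W)\frac{A_U+\sigma A_W}{A_U+A_W}=\gamma_UF(A_U,A_W)+\beta\sigma A_W.\tag{2}$$

So (1) covers either imperfection alone. Their combination is considered in Proposition 2.

The function $F$ is Lipschitz, nondecreasing in $a$, nonincreasing in $b$, and at most $\mathcal R_Ua$. The function $\mu$ is strictly decreasing and $(1+z)\mu(z)$ is nondecreasing, so

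$$\frac{\mu(z)}{\mu(\zeta)}\le 1+\zeta-z\qquad(0\le z\le\zeta).\tag{3}$$

### C. Monotonicity and steady states

The field $f$ is cooperative for $\succeq$: after changing the signs of the first two coordinates, each component is nondecreasing in the other variables. We use two classical facts on a locally Lipschitz cooperative field $g$ [14, Ch. 3], [15].

- **(C1)** If $\dot\xi=g(\xi)$, $\dot x\succeq g(x)$ and $x(t_0)\succeq\xi(t_0)$, then $x\succeq\xi$ after $t_0$.
- **(C2)** If $g(\xi_0)\succeq0$, the solution issued from $\xi_0$ is nondecreasing for $\succeq$. If it is bounded, it converges to an equilibrium.

Both hold with the order reversed, and in the plane with the usual order.

For $\gamma>0$, $\mathcal R>1$ and $c\ge0$, consider

$$\dot L=\gamma\mathcal RA-m(c+L)L,\qquad \dot A=L-\gamma A.\tag{4}$$

Every nonzero nonnegative solution tends to $(p_0,p_0/\gamma)$, where $p_0=|m^{-1}(\mathcal R)-c|_+$. Indeed it becomes positive, and can then be enclosed between monotone solutions issued from points $(p,p/\gamma)$.

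For $j=U,W$, put $L_j^*=m^{-1}(\mathcal R_j)$ and $A_j^*=L_j^*/\gamma_j$. Define

$$z_c=\frac{\mathcal R_U-\mathcal R_W}{\mathcal R_W-\varepsilon\mathcal R_U},\qquad a_c=\frac{L_W^*}{\gamma_U+\gamma_Wz_c}<A_U^*,$$

so that $\mu(z_c)=\mathcal R_W$. The nonzero uncontrolled equilibria are

$$x_U=(L_U^*,A_U^*,0,0),\quad x_W=(0,0,L_W^*,A_W^*),\quad x_c=a_c(\gamma_U,1,\gamma_Wz_c,z_c).$$

A solution achieves **replacement** if it satisfies the conclusion of the theorems of [1]:

$$(L_U,A_U)\to(0,0),\qquad\liminf\,(L_W,A_W)\ge(L_W^*,A_W^*).$$

**Definition 1.** A *wild steady state* is a pair $(x,v)\in\mathbb R_+^4\times\mathbb R_+^2$ with $f(x)+Bv=0$ and $A_U>0$. Its *level* is $a=A_U$.

With $z=A_W/a$, such a state is characterized by $L_U=\gamma_Ua$, $L_W=m^{-1}(\mu(z))-\gamma_Ua$ and

$$v_L=\mu(z)L_W-\gamma_W\mathcal R_Wza,\qquad v_A=\gamma_Wza-L_W.$$

Define

$$
\begin{aligned}
\varphi_A(z)&=\gamma_Wz\Big(1-\frac{\mathcal R_W}{\mu(z)}\Big),&\alpha_A(z)&=\frac{m^{-1}(\mu(z))}{\gamma_U+\gamma_Wz\mathcal R_W/\mu(z)},\\
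\varphi_L(z)&=\gamma_Wz\,(\mu(z)-\mathcal R_W),&\alpha_L(z)&=\frac{m^{-1}(\mu(z))}{\gamma_U+\gamma_Wz}.
\end{aligned}
$$

The constraint $v\ge0$ amounts to $0\le z\le z_c$ and $\alpha_L(z)\le a\le\alpha_A(z)$. For fixed $z$, the ratio $v_A/a$ increases with $a$, while $v_L$ decreases. Hence every wild steady state satisfies

$$a_c\le a\le A_U^*,\qquad v_i\le\varphi_i(z)\min\{a,\alpha_i(z)\}\quad(i=L,A).\tag{5}$$

At $a=\alpha_i(z)$ one has $v_i=\varphi_i(z)a$, and the other input vanishes. We call these the *pure* steady states of type $i$.

## III. Upper and lower asymptotic estimates

**Lemma 1.** *Let $a>0$ and $z\ge0$. If $\gamma_Ua\le\ell\le\gamma_Ua\,\mu(z)/\mathcal R_W$ and $\ell+\gamma_Wza\ge L_W^*$, then $z\le z_c$ and $a\ge a_c$.*

*Proof.* The first hypothesis gives $\mu(z)\ge\mu(z_c)$, so $z\le z_c$. By (3) and $\gamma_U\le\gamma_W$,

$$L_W^*\le\gamma_Ua(1+z_c-z)+\gamma_Wza\le(\gamma_U+\gamma_Wz_c)a.\qquad\blacksquare$$

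Along a solution, let $\bar\ell,\bar a,\bar F$ be the upper limits of $L_U$, $A_U$, $F(A_U,A_W)$. Comparison with (4) gives $\bar\ell\le L_U^*$ and $\bar a\le A_U^*$. The equation for $A_U$ gives $\gamma_U\bar a\le\bar\ell$.

Suppose $(L_W,A_W)\not\equiv0$. Comparing with (4) for $c>\bar\ell$, and letting $c\downarrow\bar\ell$, we get

$$\liminf\,(L_W,A_W)\ge(\lambda_0,\lambda_0/\gamma_W),\qquad\lambda_0=|L_W^*-\bar\ell|_+.\tag{6}$$

For each $\eta>0$ we then have, eventually, $\dot L_U\le\gamma_U(\bar F+\eta)-m(L_U+|\lambda_0-\eta|_+)L_U$. Therefore

$$\gamma_U\bar a\le\bar\ell,\qquad m(\bar\ell+\lambda_0)\,\bar\ell\le\gamma_U\bar F,\qquad\bar F\le F(\bar a,\lambda_0/\gamma_W).\tag{7}$$

These inequalities imply

$$\bar\ell>0\quad\Longrightarrow\quad\bar a\ge a_c\ \text{ and }\ \bar F\ge\mathcal R_W\bar a.\tag{8}$$

Indeed $\bar\ell+\lambda_0\ge L_W^*$, so $\gamma_U\bar F\ge\mathcal R_W\bar\ell\ge\gamma_U\mathcal R_W\bar a$. If $\bar\ell>0$, then $\bar F>0$ and so $\bar a>0$. Lemma 1 then applies with $z=\lambda_0/(\gamma_W\bar a)$.

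**Proposition 1** (Two criteria for replacement). *A solution with $x(0)\ne0$ achieves replacement if either*

*(a) $\limsup A_U<a_c$, or*

*(b) $\liminf\,(A_W-kA_U)\ge0$ for some $k>z_c$.*

*Proof.* If $(L_W,A_W)\equiv0$, then $x\to x_U$, which both hypotheses exclude. So (6)–(8) hold, and it suffices to show $\bar\ell=0$. Under (a) this follows from (8). Under (b), the monotonicity and Lipschitz continuity of $F$ give $\bar F\le\mu(k)\bar a$. Since $\mu(k)<\mathcal R_W$, (8) again forces $\bar\ell=0$. $\blacksquare$

The next lemma concerns states where three equations of (1) are at rest and the wild adults are not decreasing. It says that the input could not have been larger than at some true steady state of the same level.

**Lemma 2.** *Let $a,b>0$, $\ell\ge\gamma_Ua$, $\lambda\ge0$, $v\in\mathbb R_+^2$ and $M=m(\ell+\lambda)$. Suppose*

$$M\ell=\gamma_UF(a,b),\qquad M\lambda=\gamma_W\mathcal R_Wb+v_L,\qquad\lambda+v_A=\gamma_Wb.$$

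*Then there is a wild steady state of level $a$ with input $v'\ge v$.*

*Proof.*

• 1. Put $z=b/a$. From $\gamma_W\mathcal R_Wb\le M\lambda\le M\gamma_Wb$ we get $M\ge\mathcal R_W$. Hence $\ell+\gamma_Wb\ge\ell+\lambda\ge L_W^*$, and Lemma 1 gives $z\le z_c$ and $a\ge a_c$. Also $\mu(z)=M\ell/(\gamma_Ua)\ge M$.

• 2. For $\zeta\in[z,z_c]$ define

$$\lambda'(\zeta)=\frac{\gamma_W\mathcal R_W\zeta a+v_L}{\mu(\zeta)},\qquad\chi(\zeta)=\mu(\zeta)-m\big(\gamma_Ua+\lambda'(\zeta)\big).$$

Since $\lambda'(z)\le\lambda$, we have $\chi(z)\ge\mu(z)-M\ge0$. Since $\gamma_Ua+\lambda'(z_c)\ge(\gamma_U+\gamma_Wz_c)a\ge L_W^*$, we have $\chi(z_c)\le0$. Fix a zero $\zeta$ of $\chi$, and write $\lambda'=\lambda'(\zeta)$.

The point $(\gamma_Ua,a,\lambda',\zeta a)$ is an equilibrium for the input $v'=(v_L,\gamma_W\zeta a-\lambda')$. It remains to prove $v_A'\ge v_A$, that is,

$$\lambda'-\lambda\le\gamma_W(\zeta-z)a.$$

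• 3. If $M\le\mu(\zeta)$, then

$$\mu(\zeta)(\lambda'-\lambda)\le\mu(\zeta)\lambda'-M\lambda=\gamma_W\mathcal R_W(\zeta-z)a,$$

and we conclude by $\mu(\zeta)\ge\mathcal R_W$. If $M>\mu(\zeta)$, then $\ell+\lambda>\gamma_Ua+\lambda'$, because $m$ is increasing. By (3),

$$\lambda'-\lambda<\ell-\gamma_Ua=\gamma_Ua\Big(\frac{\mu(z)}M-1\Big)\le\gamma_U(\zeta-z)a,$$

and we conclude by $\gamma_U\le\gamma_W$. $\blacksquare$

## IV. Feedback control principles and stabilization

### A. Control by held releases

A release lowers the wild count, and this in turn lowers the release that a feedback prescribes. Holding each prescription for some time lets it take effect first.

Let $\kappa=(\kappa_L,\kappa_A):\mathbb R_+\to\mathbb R_+^2$, let $y\ge0$ be a measured signal, and let $H>0$. We consider inputs that satisfy, for some $T\ge0$:

> **(H)** For every $s\ge T$, there is an interval of length $H$ contained in $[s,+\infty)$ on which $u\ge\kappa(y(s))$.

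As in [1], only a lower bound is imposed on $u$. The interval may begin arbitrarily late, so delays may be unknown, variable and unbounded.

**Theorem 1** (Necessary and sufficient condition for held releases). *Let $\kappa$ be nondecreasing and left-continuous, and let $y=A_U$ or $y=L_U/\gamma_U$. The following are equivalent.*

*(i) No wild steady state $(x,v)$ satisfies $v\ge\kappa(A_U)$.*

*(ii) There is $H>0$ such that every solution of (1) with $x(0)\ne0$ that satisfies (H) achieves replacement.*

*Under (i), $H$ depends only on $\kappa$ and on the model. The same $H$ works for every signal $y$ with $\limsup y\ge\limsup A_U$.*

The last assertion covers noisy upper estimates of either count.

*Proof of Theorem 1.*

• 1. *Necessity.* A wild steady state with $v\ge\kappa(A_U)$ has $y=A_U$. It satisfies (H) for every $H$ and does not achieve replacement. Thus (ii) implies (i). From now on assume (i).

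• 2. *A trapping region.* Fix $z_1>z_c$ and put

$$a_1=\frac{L_W^*}{\gamma_U+\gamma_Wz_1},\qquad x^1=a_1(\gamma_U,1,\gamma_Wz_1,z_1),\qquad\Omega=\{x\in\mathbb R^4:x\succeq x^1\}.$$

The first component of $f(x^1)$ is $\gamma_Ua_1(\mu(z_1)-\mathcal R_W)<0$, and the others vanish. By (C1) and (C2), a solution that enters $\Omega$ stays there, whatever the input. In $\Omega$ one has $A_W\ge z_1A_U$, so this solution achieves replacement by Proposition 1(b).

The interior of $\Omega$ contains every point $(0,0,\lambda,b)$ with $\lambda\ge L_W^*$ and $b\ge A_W^*$.

• 3. *A truncated system.* For $c>0$, let $f^c$ be $f$ with $F(A_U,A_W)$ replaced by $F(\min\{A_U,c\},A_W)$. This field is cooperative, and locally Lipschitz in $(x,c)$. Put $\xi_0=(A_U^*+1)(\gamma_U,1,0,0)$. Fix $c\in[a_c,A_U^*]$, let $v=\kappa(c)$, and solve

$$\dot\xi=f^c(\xi)+Bv,\qquad\xi(0)=\xi_0.$$

Since $m(\gamma_U(A_U^*+1))>\mathcal R_U$, we have $f^c(\xi_0)+Bv\succeq0$. So $\xi$ is monotone, and its first two components are bounded. Its last two are bounded by $(p,(p+v_A)/\gamma_W)$, for any $p$ with $m(p)p\ge\mathcal R_W(p+v_A)+v_L$. Thus $\xi$ tends to an equilibrium $(\ell,\ell/\gamma_U,\lambda,b)$.

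Applying (i) to $(x_c,0)$ shows that $\kappa(a_c)\ne0$. Hence $v\ne0$, and the last two equilibrium equations force $b>0$.

Suppose $\ell>0$. Lemma 2, with $a=\min\{\ell/\gamma_U,c\}$, gives a wild steady state of level $a$ with input $v'\ge\kappa(c)\ge\kappa(a)$. This contradicts (i), so $\ell=0$.

Now $m(\lambda)\lambda\ge\gamma_W\mathcal R_Wb\ge\mathcal R_W\lambda$, and $\lambda>0$ because $b>0$. It follows that $\lambda\ge L_W^*$ and $b\ge A_W^*$. Hence $\xi(H_c)$ is interior to $\Omega$ for some $H_c>0$.

• 4. *Choice of $H$.* By left-continuity of $\kappa$ and continuous dependence on parameters, there is $\eta_c\in(0,c)$ such that the solution of

$$\dot\xi=f^{c+\eta_c}(\xi)+B\kappa(c-\eta_c),\qquad\xi(0)=\xi_0\tag{9}$$

is also interior to $\Omega$ at time $H_c$. Finitely many of the intervals $J_c=(c-\eta_c,c+\eta_c)$ cover $[a_c,A_U^*]$. Let $H$ be the largest of the corresponding $H_c$.

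• 5. *Conclusion.* Consider a solution with $x(0)\ne0$ that satisfies (H), with $\limsup y\ge\bar a$. Both outputs in the statement have this property. If $\bar a<a_c$, Proposition 1(a) applies.

Otherwise $\bar a$ lies in one of the selected $J_c$. Choose $s\ge T$ with $y(s)>c-\eta_c$, so large that $A_U\le c+\eta_c$ and $x\succeq\xi_0$ on $[s,+\infty)$. On the interval $[t_0,t_0+H]$ supplied by (H), the truncation is inactive, so

$$\dot x\succeq f^{c+\eta_c}(x)+B\kappa(c-\eta_c).$$

Comparison with (9) gives $x(t_0+H_c)\in\Omega$, and Step 2 concludes. $\blacksquare$

**Remark 1.** For any delay $d\ge0$, the law

$$u(t)=\kappa\Big(\sup_{t-d-H\le s\le t-d}y(s)\Big)\tag{10}$$

satisfies (H). With the window $[t/2,t]$ instead, (H) holds for every $H$, which then need not be computed.

By (5), setting $\kappa=0$ on $[0,a_0]$ with $0<a_0<a_c$ does not affect (i). For either output of Theorem 1, the releases then stop in finite time. Comparison with (4) then gives $x(t)\to x_W$. $\square$

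For $i=L,A$, define

$$K_i^*=\max_{[0,z_c]}\varphi_i,\qquad u_i^*=\max_{[0,z_c]}\varphi_i\alpha_i.$$

The gains $K_i^*$ do not depend on $m$. When $\varepsilon=0$,

$$K_A^*=\gamma_W\frac{(\mathcal R_U-\mathcal R_W)^2}{4\mathcal R_U\mathcal R_W},\qquad K_L^*=\gamma_W\big(\sqrt{\mathcal R_U}-\sqrt{\mathcal R_W}\big)^2.$$

The value $K_L^*/\gamma_U$ is the critical gain of the undelayed, unsaturated larval law of [2].

**Corollary 1** (Exact gain, saturation and cut-off). *Fix $i\in\{L,A\}$, $K,\bar u>0$ and $a_0\ge0$. Let $\kappa_i(a)=\min\{Ka,\bar u\}$ for $a>a_0$ and $\kappa_i(a)=0$ otherwise, the other component being zero. Then (ii) holds if and only if*

$$K>K_i^*,\qquad\bar u>u_i^*,\qquad a_0<a_c.\tag{11}$$

*If (11) fails, the closed loop (10) itself has an equilibrium with $A_U>0$. Moreover, no input with $u_i\le u_i^*$ and zero other component achieves replacement from $x_U$.*

*Proof.* By (5), condition (11) implies (i).

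If $a_0\ge a_c$, then $x_c$ is an equilibrium of the closed loop. If $a_0<a_c$, the function $\kappa_i(\alpha_i(z))-\varphi_i(z)\alpha_i(z)$ is continuous on $[0,z_c]$ and positive at $0$. When $K\le K_i^*$ or $\bar u\le u_i^*$, it is nonpositive somewhere. It then has a zero, which gives a closed-loop equilibrium.

Finally, let $x'$ be a pure steady state of type $i$ with input $u_i^*$. Since $x_U\preceq x'$, (C1) gives $x(t)\preceq x'$ under any smaller input. Thus $A_U(t)\ge a_c$ for all $t$. $\blacksquare$

The peak rate of a held law can therefore be brought arbitrarily close to the lower bound for all releases of that stage, open-loop ones included.

### B. Impulsive releases and non-monotone perturbations

Suppose now that $A_U$ is counted at the times $n\tau$, and that $A_W$ jumps by $\Lambda_n\ge0$ at these times. The factor converting a rate into an impulse below appears, for sterile males, in [7].

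**Corollary 2** (Periodic counts and releases of adults). *Let $\kappa=(0,\kappa_A)$ satisfy the hypotheses of Theorem 1 and (i), and let $H$ be as in its proof. Let $N\ge H/\tau$ and $d\ge0$ be integers. If $x(0)\ne0$ and, for all large $n$,*

$$\Lambda_n\ge\frac{e^{\gamma_W\tau}-1}{\gamma_W}\;\kappa_A\Big(e^{\gamma_U\tau}\max_{n-d-N<j\le n-d}A_U(j\tau)\Big),$$

*then replacement occurs.*

*Proof.* Upward jumps of $A_W$ preserve the estimates of Section III and the invariance of $\Omega$. Only the case $\bar a\in J_c$ of Step 5 must be adapted.

Since $\dot A_U\ge-\gamma_UA_U$, we have $A_U\le e^{\gamma_U\tau}A_U(j\tau)$ on $[(j-1)\tau,j\tau]$. So $e^{\gamma_U\tau}A_U(j\tau)>c-\eta_c$ for arbitrarily large $j$. For such a $j$, put $t_0=(j+d)\tau$ and $v_A=\kappa_A(c-\eta_c)$. The $N$ releases starting at $t_0$ are each at least $v_A(e^{\gamma_W\tau}-1)/\gamma_W$.

Let $b$ solve $\dot b=L_W-\gamma_Wb+v_A$ with $b(t_0)=0$. Between jumps, $D=A_W-b$ satisfies $\dot D\ge-\gamma_WD-v_A$. By induction on the jumps, $D\ge0$ on $[t_0,t_0+N\tau]$. On this interval $\tilde x=(L_U,A_U,L_W,b)$ therefore satisfies $\tilde x\preceq x$, as well as the initial and differential inequalities of Step 5. So $\tilde x$ enters $\Omega$, and so does $x$. $\blacksquare$

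Write $e_1=(1,0,0,0)$.

**Proposition 2** (Robustness). *Let $\kappa$ satisfy the hypotheses of Theorem 1 and (i), and let $H$ be as in its proof. For every $\eta>0$ there is $\iota>0$ with the following property. Let $x\ge0$ be locally absolutely continuous, with $(L_W,A_W)\not\equiv0$ and*

$$\dot x\succeq f(x)+Bu+\iota e_1.$$

*If (H) holds with $\limsup y\ge\limsup A_U$, then $\limsup L_U\le\eta$ and $\liminf L_W\ge L_W^*-\eta$.*

This applies to the non-monotone birth term (2) whenever $\beta\sigma A_W\le\iota$.

*Proof.* The wild components remain bounded, and (6), (7) hold with $\gamma_U\bar F+\iota$ in place of $\gamma_U\bar F$. In particular $m(\bar\ell)\bar\ell\le\mathcal R_U\bar\ell+\iota$. By (6), it suffices to prove $\bar\ell\le\eta$.

Suppose that this fails for a sequence of trajectories with $\iota_n\to0$. Along a subsequence, $(\bar\ell_n,\bar a_n,\bar F_n)$ tends to a triple that satisfies (7), with $\eta\le\bar\ell\le L_U^*$. By (8), $\bar a\in[a_c,A_U^*]$ and $\bar F\ge\mathcal R_W\bar a$.

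For large $n$, $\bar a_n$ lies in a selected $J_c$, and the trajectory is eventually $\succeq\xi_0$. Moreover, the solution of (9) with $\iota_ne_1$ added is still in $\Omega$ at time $H_c$, and $f(x^1)+\iota_ne_1\succeq0$. As in Steps 5 and 2, the trajectory enters $\Omega$ and stays there. Hence $\bar F_n\le\mu(z_1)\bar a_n$. In the limit this contradicts $\mu(z_1)<\mathcal R_W$. $\blacksquare$

### C. Control by release of adults, without holding

For $k,k_U>0$, the observer-based condition of [1, Theorem 3] implies

$$u_A\ge k_UL_U-L_W+(\gamma_W-k)A_W+k_U(k-\gamma_U)A_U\quad\text{on }[T,+\infty).\tag{A}$$

That theorem requires $k_U>\mathcal R_U-1$, which makes the wild population unviable. It is enough to make it less fit than the infected one. Put

$$h(z)=\frac{\gamma_W\mathcal R_Wz}{\gamma_U\mu(z)},\qquad K^\sharp=\max_{0\le z\le z_c}\Big((\gamma_W-\gamma_U)z+\bar\rho\,|z-h(z)|_+\Big),$$

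where $\bar\rho$ is the positive root of $\rho^2+(1-\gamma_U)\rho=\gamma_U\mathcal R_U$.

**Theorem 2** (Release of adults). *Consider solutions with $x(0)\ne0$.*

*(a) Condition (A) guarantees replacement if and only if $k_U>z_c$. In the model of [1], this reads $k_U>\mathcal R_U/\mathcal R_W-1$.*

*(b) Replacement occurs if, for some $\eta>0$,*

$$u_A\ge(z-h(z))L_U+(\gamma_W-\gamma_U)A_W+\eta A_U$$

*at all large times for which $z=A_W/A_U\le z_c+\eta$. This fails for $\eta=0$.*

*(c) Replacement occurs if eventually $u_A\ge KA_U$, with $K>K^\sharp$.*

Part (b) acts on the ratio of the two populations, as is done in [6], [9] for other models.

*Proof of Theorem 2.*

• 1. As in [1], (A) says that $D=A_W-k_UA_U$ satisfies $\dot D\ge-kD$. If $k_U>z_c$, Proposition 1(b) applies. If $k_U\le z_c$, the right-hand side of (A) at $x_c$ equals $k(k_U-z_c)a_c\le0$. So $x\equiv x_c$, $u\equiv0$ satisfies (A). This proves (a).

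• 2. For (b), we may suppose that wild insects are present, so that $L_U,A_U>0$ for $t>0$. Put $\rho=L_U/A_U$ and $w=L_W/L_U$. From (1),

$$\dot\rho\le\gamma_U\mathcal R_U-(1-\gamma_U)\rho-\rho^2,\qquad\rho\,\dot w\ge\gamma_W\mathcal R_Wz-\gamma_U\mu(z)w.$$

Thus $\limsup\rho\le\bar\rho$. At large times with $z\le z_c+\eta$,

$$\dot z=\rho(w-z)-(\gamma_W-\gamma_U)z+u_A/A_U\ge\rho\,(w-h(z))+\eta.$$

Suppose $z_0=\liminf z<z_c+\eta$. For $0\le\zeta<z_0$ we eventually have $\rho\dot w\ge\gamma_U\mu(\zeta)(h(\zeta)-w)$. Hence $\liminf w\ge h(z_0)$, which is also true if $z_0=0$.

There is therefore $\eta'>0$ such that, at large times, $z\le z_0+\eta'$ implies $\dot z\ge\eta/2$. Then $z\ge z_0+\eta'$ eventually, a contradiction. So $\liminf z\ge z_c+\eta$, and Proposition 1(b) applies.

For $\eta=0$, the pure steady states of type $A$ satisfy the condition with equality.

• 3. Since $\limsup\rho\le\bar\rho$, the hypothesis of (c) implies that of (b) for small $\eta$. $\blacksquare$

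### D. Control by release of larvae, without holding

Here $m(L)=1+L$. Theorem 4 of [1] asserts replacement when $u_L$ exceeds an upper estimate of $L_UL_W$. Without a further hypothesis, this is false. Take

$$\varepsilon=0,\quad\gamma_U=1,\quad\gamma_W=2,\quad\mathcal R_U=8,\quad\mathcal R_W=2.$$

Then $x=(1,1,2,1)$ is an equilibrium for $u=(4,0)$, although $u_L>L_UL_W=2$. The limiting wild system in Step 3 of that proof can have nonzero equilibria.

To state the correct result, put

$$\Theta(z)=\frac{(\mu(z)-\mathcal R_W)(\gamma_U+\gamma_Wz)}{\gamma_U(\mu(z)-1)},\qquad\theta^*=\max_{[0,z_c]}\Theta.$$

The difference $\Theta(z)-1$ has the sign of $\varphi_L(z)-\gamma_U(\mathcal R_W-1)$. Thus $\theta^*<1$ exactly when $K_L^*<\gamma_U(\mathcal R_W-1)$.

**Theorem 3** (Release of larvae). *Let $m(L)=1+L$ and $0\le\theta\le1$. If $\theta>\theta^*$, every solution with $(L_W,A_W)\not\equiv0$ and eventually $u_L\ge\theta L_UL_W$ achieves replacement. If $\theta<\theta^*$, there is a wild steady state with $L_W>0$, $v_A=0$ and $v_L>\theta L_UL_W$.*

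*Proof of Theorem 3.*

• 1. A pure steady state of type $L$ with $z>0$ has $v_L=\Theta(z)L_UL_W$. By continuity of $\Theta$, this proves the second assertion.

• 2. Let $\theta>\theta^*$. Eventually

$$\dot L_W\ge\gamma_W\mathcal R_WA_W-\big(1+(1-\theta)L_U+L_W\big)L_W.$$

So (6) and (7) hold with $\lambda_0=|\mathcal R_W-1-(1-\theta)\bar\ell|_+$. Suppose $\bar\ell>0$, and put $z=\gamma_U\lambda_0/(\gamma_W\bar\ell)$ and $q=1+\gamma_Wz/\gamma_U$, so that $\bar\ell+\lambda_0=q\bar\ell$.

Since $\gamma_U\bar F\le\gamma_UF(\bar\ell/\gamma_U,\lambda_0/\gamma_W)=\mu(z)\bar\ell$, (7) gives $q\bar\ell\le\mu(z)-1$. The definition of $\lambda_0$ gives $(q-\theta)\bar\ell\ge\mathcal R_W-1$. Hence $z\le z_c$ and

$$(q-\theta)(\mu(z)-1)\ge q(\mathcal R_W-1).$$

This says $\theta\le\Theta(z)$, a contradiction. So $\bar\ell=0$, and (6), (7) give replacement. $\blacksquare$

## V. Numerical values

We evaluate the formulas for the parameters of [1]: $\varepsilon=0$, $m(L)=1+L$, $\gamma_U=0.79365$, $\gamma_W=0.99207$, $\mathcal R_U=45$ and $\mathcal R_W=34.2$. Then $A_U^*\approx55.4$.

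| Quantity | Required in [1] | Threshold found here | Status |
|---|---|---|---|
| $k_U$ in (A) | above $44$ | $0.316$ | exact |
| $\theta$ in $u_L\ge\theta L_UL_W$ | $1$ | $0.245$ | exact |
| Gain on $A_U$, held release of adults | – | $0.0188$ | exact |
| Gain on $A_U$, adults, no holding | – | $0.0627$ | sufficient |
| Peak release rate of adults | – | $0.78$ | exact |
| Cut-off count of wild adults | – | $30.0$ | exact |

For comparison, with the tuning $k=\gamma_W$ used in [1] and exact estimates, the adult law of that paper requires at $x_U$ a rate above $\gamma_W(\mathcal R_U-1)A_U^*\approx2.4\times10^3$. Since $\theta^*<1$, the counterexample of Section IV-D does not affect the simulations of [1].

## VI. Concluding remarks

For nondecreasing left-continuous laws with a long enough hold, the steady states of (1) decide whether replacement is guaranteed, whatever the delay. Gain, peak rate and cut-off can all be taken arbitrarily close to their thresholds at the same time.

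Several points remain open.

- The holding time is obtained from finitely many solutions of (9). We have no closed formula for it, and it may be long near the thresholds.
- Without holding, we only locate the critical gain of $u_A=KA_U$ between $K_A^*$ and $K^\sharp$.
- The sampling factors in Corollary 2 are not claimed to be optimal for fixed $\tau$.
- Non-monotone models are covered only through the perturbation bound of Proposition 2.
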